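# A Short Proof of Safety for the Learning Reference Governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the learning reference governor (LRG) of Liu, Li, Kolmanovsky, Rizzo and Girard enforces output constraints during and after learning. As in their work, the system starts safely, the constraint set is closed, and the peak output deviation satisfies a known Hölder bound and is estimated from finite records with a positive margin. The key observation is that the algorithm can change the reference only when the current steady-state output is at a positive distance from the forbidden set. Each change is therefore safe regardless of the past. This removes the induction, the limiting argument and the degenerate case of the original proof, together with its assumptions of asymptotic stability and of continuous steady-state and output maps. Short proofs of the companion results are also given. Of these, finite-time convergence still uses attractivity, and the Hölder constant of the learned estimate needs a correction for some norms.

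## 1 Introduction

Many control systems must keep their outputs within prescribed limits at every instant. A reference governor achieves this by slowing or withholding set-point changes before they reach an existing controller [2]. For systems without a reliable model, Liu, Li, Kolmanovsky, Rizzo and Girard [1] developed a governor that learns from recorded transients which changes are permissible. Their main result, Proposition 1 and Corollary 1 of [1], is that no constraint is violated in either training or subsequent operation. A Lipschitz version appeared in [3], and an LRG has been applied to spacecraft rendezvous in [4].

The proof in [1] is the simplest one known to us. Like that of [5, Proposition 5], it shows by induction over the sample instants that holding the current reference forever would be safe. Its inductive step rests on a lemma which lets time tend to infinity, uses stability and continuity to place the steady-state output in the constraint set, and then treats separately the cases of zero and positive distance to the forbidden set.

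Several ingredients of our argument are standard. Falling back on the last validated reference is a familiar device; see [6] and [7, Remark 2]. Bounding a Hölder function by a minimum over samples goes back to McShane [8] and is used for inexact data in [9], [10]. Lipschitz bounds are used to certify safe decisions in [11].

This paper makes the following contributions.

1. We prove the safety result of [1], for the same algorithm, from one chain of inequalities at the most recent reference change. The chain bounds the output and also shows that the case of zero distance cannot occur. That case was the only reason the lemma of [1] needed an inductive hypothesis, stability or continuity.
2. We obtain a stronger statement. With the Hölder and measurement assumptions retained, the equilibria need not be stable, and the constraints hold from the first reference change onward for every initial state.
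3. We give brief proofs of Propositions 2–4 of [1], with one correction. The Hölder constant in Proposition 2(iii) is valid for the usual norms but not for all norms, and we determine the exact constant.

The governor and the form of the guarantees are due to [1], but no result of that paper is used in our proofs. The new argument is the one for safety. The proofs under item 3 condense the ideas of [1], [5] and [8].

Section 2 states the assumptions. Section 3 recalls the algorithm and proves its properties. Section 4 treats a system that is not asymptotically stable, and Section 5 concludes. Signals are right-continuous, and $\nu(t^-)$ is the value of the reference just before time $t$.

## 2 Problem Formulation

Consider the system

$$
\dot x(t)=f\big(x(t),\nu(t)\big),\qquad y(t)=g\big(x(t),\nu(t)\big),
$$

with state $x\in\mathbb R^n$ and output $y\in\mathbb R^m$. The applied reference $\nu$ and the command $r$ lie in a convex set $V\subset\mathbb R^{n_\nu}$. The requirement is $y(t)\in Y$ for all $t\ge0$, where $Y$ is closed. We number the assumptions as in [1].

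*(A1)* Each initial state and piecewise continuous reference determine a unique solution on $[0,\infty)$.

*(A2a)* For each $\nu\in V$ an equilibrium $x_e(\nu)$ is specified. Its output is $y_e(\nu):=g(x_e(\nu),\nu)$.

*(A2b)* Under a constant reference $\nu$, every solution tends to $x_e(\nu)$.

*(A3)* The maps $x_e$ and $g$ are continuous.

Both (A2a) and (A2b) follow from the global asymptotic stability assumed in [1]. We use (A2b) only in Proposition 4, and we never use (A3).

Let $\phi(t,x_0,\nu)$ be the output at time $t$ from the state $x_0$ under the constant reference $\nu$. For $z=(\nu,\delta\nu,\delta x)$, define the peak deviation and the distance to the forbidden set by

$$
D(z):=\sup_{t\ge0}\big\|\phi\big(t,x_e(\nu)+\delta x,\nu+\delta\nu\big)-y_e(\nu)\big\|,
\qquad
d(\nu):=\inf_{y\notin Y}\|y-y_e(\nu)\|. \tag{1}
$$

In particular, $D(\nu,0,0)=0$. The domain $Z$ of $D$ may be the set of triples with $\nu,\nu+\delta\nu\in V$. It may also be the whole space, as in [1], if $\phi$ and $x_e$ are defined for all references. The proofs are the same for both choices.

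The norms on outputs and on triples are arbitrary. Differences of references and of states are measured by $\|\delta\nu\|:=\|(0,\delta\nu,0)\|$ and $\|\delta x\|:=\|(0,0,\delta x)\|$.

*(A4)* For known $L>0$ and $\beta\ge1$, and all $z,z'\in Z$,

$$
|D(z)-D(z')|\le\rho(z,z'):=L\|z-z'\|^{1/\beta}.
$$

The function $\rho$ is a metric, because $s\mapsto s^{1/\beta}$ is increasing and subadditive.

*(A5)* The governor has access to the current values of $x-x_e(\nu)$, $y-y_e(\nu)$ and $d(\nu)$. This serves only to make the algorithm implementable.

*(A6)* There are known $T>0$ and $\varepsilon>0$ such that, whenever $\nu,\nu+\delta\nu\in V$,

$$
\tilde D(z):=\varepsilon+\sup_{0\le t<T}\big\|\phi\big(t,x_e(\nu)+\delta x,\nu+\delta\nu\big)-y_e(\nu)\big\|\ \ge\ D(z).
$$

For continuous $g$, this supremum equals the maximum over $[0,T]$ used in [1].

Assumptions (A1), (A2a) and (A4)–(A6) are in force from now on.

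## 3 Learning Reference Governor

Sections 3.1 and 3.2 restate the algorithm of [1].

### 3.1 Reference Governor

The reference is constant between sample instants $t_0<t_1<\cdots$, where $t_k\to\infty$. At a sample instant $t$, write $\nu=\nu(t^-)$, $r=r(t)$ and $\delta x=x(t)-x_e(\nu)$. The governor selects $\kappa\in[0,1]$ and proposes the reference

$$
\tilde\nu=\nu+\delta\nu,\qquad \delta\nu=\kappa(r-\nu). \tag{2}
$$

The basic update law always applies the proposal. A modified law, recalled before Proposition 4, sometimes rejects it and keeps $\nu$. We say that the reference *changes* at $t$ if $\nu(t)\ne\nu(t^-)$.

### 3.2 Safe Learning Algorithm

A *dataset* is a finite, possibly empty, list of pairs $(z_i,c_i)$, $i\ge1$, where $z_i=(\nu_i,\delta\nu_i,\delta x_i)$ and $c_i=\tilde D(z_i)$. By (A6),

$$
c_i\ge\varepsilon,\qquad D(z_i)\le c_i\le D(z_i)+\varepsilon\qquad(i\ge1). \tag{3}
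$$

Following [1], we adjoin the pair $z_0=(\nu,0,0)$, $c_0=0$, where $\nu$ is the current reference. Thus $D(z_i)\le c_i$ for every $i\ge0$.

An adjustment $\delta\nu$ *passes test $i$* if

$$
c_i+L\Big(\|\delta\nu-\delta\nu_i\|+\big\|(\nu-\nu_i,\,0,\,\delta x-\delta x_i)\big\|\Big)^{1/\beta}\le d(\nu). \tag{4}
$$

The governor takes the largest $\kappa\in[0,1]$ for which $\kappa(r-\nu)$ passes some test, and takes $\kappa=0$ if there is none. The passing values form a closed set, so this is well defined. This rule is Algorithm 2 of [1]. There, (4) is solved for $\|\delta\nu-\delta\nu_i\|$ using the radius $((d(\nu)-c_i)/L)^\beta$, which presupposes $c_i\le d(\nu)$.

The *learning phase* starts with no data, at an equilibrium whose output is interior to $Y$. Its sampling period is $T$. After each period, the triple $z=(\nu,\delta\nu,\delta x)$ just used is stored with the measured value $\tilde D(z)$. The *operating phase* uses the resulting dataset, possibly with a different sampling period.

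### 3.3 Theoretical Properties

We begin with the main result.

**Proposition 1:** *Suppose that at each sample instant the governor either applies the proposal (2), computed from some dataset, or keeps the reference. Then, for every initial state and every command signal, $y(t)\in Y$ at all times from the first reference change onward.*

**Proof:** Fix such a time $t$. Since $[0,t]$ contains finitely many sample instants, there is a last change $\tau\le t$. Let $z=(\nu,\delta\nu,\delta x)$ be the triple at $\tau$. As $\delta\nu\ne0$, it passed some test $i$. The reference is constant on $[\tau,t]$, so $y(t)=\phi(t-\tau,x(\tau),\nu+\delta\nu)$, and

$$
\|y(t)-y_e(\nu)\|\ \le\ D(z)\ \le\ c_i+\rho(z,z_i)\ \le\ d(\nu). \tag{5}
$$

The first inequality is (1), the second is (A4) with $D(z_i)\le c_i$, and the third is (4) with the triangle inequality.

The quantity $c_i+\rho(z,z_i)$ is positive, since $c_i\ge\varepsilon$ for $i\ge1$ and $z\ne z_0$. Hence $d(\nu)>0$, and (5) places $y(t)$ in the closure of the open ball of radius $d(\nu)$ about $y_e(\nu)$. That open ball lies in $Y$ by the definition of $d$, and $Y$ is closed. $\blacksquare$

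**Corollary 1:** *Suppose in addition that $\phi(t,x(0),\nu(0^-))\in Y$ for all $t\ge0$, as holds when the system starts at the equilibrium $x_e(\nu(0^-))$ with output in $Y$. Then $y(t)\in Y$ for all $t\ge0$, in both the learning and the operating phases, however long learning lasts.*

**Proof:** Before the first change, $y(t)=\phi(t,x(0),\nu(0^-))$. From then on, Proposition 1 applies. $\blacksquare$

Corollary 1 contains Proposition 1 and Corollary 1 of [1]. To see where the saving comes from, note that $D(z)\le d(\nu)$ alone does not imply safety: if $d(\nu)=0$, the point $y_e(\nu)$ may lie outside $Y$. The proof in [1] excludes this by exhibiting $y_e(\nu)$ as the limit of a trajectory already known to be safe, which requires the induction, (A2b) and (A3). Retaining the term $c_i+\rho(z,z_i)$ in (5) shows that $d(\nu)=0$ never occurs at a change. Only the Hölder bound and the ball inclusion, both also present in [1], remain.

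We turn to the learned estimate of $D$. With $P(\nu,\delta\nu,\delta x):=(0,\delta\nu,\delta x)$, it is

$$
\overline D(z):=\min\Big\{L\|Pz\|^{1/\beta},\ \min_{i\ge1}\big(c_i+\rho(z,z_i)\big)\Big\}. \tag{6}
$$

Let $\|P\|\ge1$ be the operator norm of the projection $P$.

**Proposition 2:** *Let $\overline D^\sigma$ be the estimate after $\sigma$ learning steps. On $Z$: (i) $D\le\overline D^{\sigma+1}\le\overline D^\sigma$; (ii) $\overline D^\sigma$ has a pointwise limit $\overline D^\infty$; and (iii) $\overline D^\infty\ge D$, and $\overline D^\infty$ is Hölder continuous with exponent $1/\beta$ and constant $L\|P\|^{1/\beta}$.*

**Proof:** Each term in (6) is at least $D(z)$, by (A4), (3) and $D(z-Pz)=0$. Learning only adds terms, so $\overline D^\sigma$ decreases to the infimum of all terms that ever appear, and this infimum is at least $D$. Since $\rho$ is a metric, each term $u$ satisfies $u(z)\le u(z')+\|P\|^{1/\beta}\rho(z,z')$. Take the infimum over $u$, and then exchange $z$ and $z'$. $\blacksquare$

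For all $\ell_p$ norms, with or without coordinate weights, $\|P\|=1$ and the constant is $L$, as stated in [1]. The Appendix shows that the additional factor cannot be dropped when $\|P\|>1$.

To reduce computation, [1] keeps one data point from each occupied cell of a partition into sets of diameter at most $h$. The next result covers this procedure.

**Proposition 3:** *Suppose data are discarded in such a way that every original $z_j$ has a retained $z_k$ with $\|z_j-z_k\|\le h$. Then the estimates before and after satisfy*

$$
\overline D^{\rm pre}\le\overline D^{\rm post}\le\overline D^{\rm pre}+2Lh^{1/\beta}+\varepsilon .
$$

**Proof:** Removing terms cannot lower a minimum. For the upper bound, (3), (A4) and the triangle inequality give

$$
c_k\le D(z_k)+\varepsilon\le c_j+Lh^{1/\beta}+\varepsilon,
\qquad
\rho(z,z_k)\le\rho(z,z_j)+Lh^{1/\beta}.
$$

Add these and minimize over $j$. The first term of (6) is common to both estimates. $\blacksquare$

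Finally, we recall the modified law of [1], which is based on [5]. Fix $\delta>0$. For a command $r$ with $d(r)>0$, put $\mu(r):=\min(d(r),\delta)$ and fix $\lambda=\lambda(r)$ with $0<\lambda<(\mu(r)/L)^\beta$. The proposal is applied if and only if

$$
d(\tilde\nu)\ge\mu(r)\quad\text{and}\quad\|\tilde\nu-r\|\le\max\big(\|\nu-r\|-\lambda,\,0\big). \tag{7}
$$

Proposition 1 and Corollary 1 already cover this law.

**Proposition 4:** *Assume (A2b) and use the law (7), with any dataset. Suppose that $r(t)=r_s$ for $t\ge t_s$, that $d(r_s)>0$, and that $d\ge\mu(r_s)$ on the segment from $\nu(t_s^-)$ to $r_s$. Then $\nu(t)=r_s$ for all sufficiently large $t$.*

**Proof:** From $t_s$ onward all proposals lie on the segment. With $J:=\|\nu-r_s\|$, condition (7) therefore reduces to

$$
\kappa J\ge\min(\lambda,J). \tag{8}
$$

Each change either reaches $r_s$ or lowers $J$ by at least $\lambda$, so there are finitely many changes. Let $\nu$ be the final reference. By (A2b), $\delta x\to0$, so at all sufficiently late sample instants

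$$
\lambda+\|\delta x\|\le(\mu(r_s)/L)^\beta\le(d(\nu)/L)^\beta .
$$

The step of length $\min(\lambda,J)$ toward $r_s$ then passes test $0$. Since $\kappa$ is maximal, (8) holds and the proposal is applied. The reference no longer changes, so $\kappa J=0$, and (8) gives $J=0$. $\blacksquare$

## 4 Application to an Undamped Sloshing Mode

Removing the stability assumption enlarges the class of systems covered. Consider a linear sloshing mode without damping,

$$
\ddot\theta=-\omega^2(\theta-\nu),\qquad y=\theta,\qquad Y=V=[-\theta_{\max},\theta_{\max}],
$$

where $\omega,\theta_{\max}>0$ and $\nu$ is the static tilt of the liquid surface. Take $x=(\theta,\dot\theta/\omega)$ and $x_e(\nu)=(\nu,0)$. No equilibrium is attractive, so the assumptions of [1] fail.

For $\delta x=(p,q)$, the output deviation in (1) is $\delta\nu+(p-\delta\nu)\cos\omega t+q\sin\omega t$. Hence

$$
D(z)=|\delta\nu|+\sqrt{(p-\delta\nu)^2+q^2}.
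$$

Thus (A4) holds in the $\ell_1$ norm with $L=2$ and $\beta=1$. By periodicity, (A6) holds with $T=2\pi/\omega$ and any $\varepsilon>0$. Corollary 1 shows that the LRG, started at an equilibrium, keeps $|\theta(t)|\le\theta_{\max}$ for every command signal.

The bound can be attained. From rest at $\nu=0$, with no data and $r=\theta_{\max}$, test $0$ yields the step $\theta_{\max}/2$. The response $\tfrac12\theta_{\max}(1-\cos\omega t)$ touches the constraint at $t=T/2$. Proposition 4 does not apply to this system, and we make no claim about its tracking.

## 5 Conclusion

The test that permits an LRG to change its reference also forces the steady-state output being left to lie in the interior of the constraint set. Safety therefore follows from the most recent change alone, given well-posed dynamics with specified equilibria, a closed constraint set, and the Hölder and measurement assumptions. Attractivity is used only to show that the modified law reaches a suitable constant command.

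## Appendix

We show that the constant in Proposition 2(iii) is exact.

**Lemma 1:** *Suppose that $Z$ is the whole space or that $V$ has an interior point. For every learning run, the least Hölder constant of $\overline D^\infty$ with exponent $1/\beta$ is $L\|P\|^{1/\beta}$.*

**Proof:** Proposition 2 gives the upper bound. Choose $a=(\nu,0,0)$ interior to $Z$ and a unit vector $w$ with $\|Pw\|=\|P\|$. Let $z=a+sw$, where $s>0$ is small enough that $z\in Z$ and $L(s\|P\|)^{1/\beta}\le\varepsilon$. Every data term in (6) is at least $\varepsilon$, so the first term gives the value of $\overline D^\infty$ at both $a$ and $z$. Therefore

$$
\overline D^\infty(z)-\overline D^\infty(a)=L\|P\|^{1/\beta}\|z-a\|^{1/\beta}.\qquad\blacksquare
$$

For example, take $\dot x=\nu-x$, $y=x$ and $V=Y=[-1,1]$, with the norm $\|z\|=|\nu+\delta\nu|+|\delta\nu|+|\delta x|$. Here $D(z)=\max(|\delta\nu|,|\delta x|)$, and all assumptions of [1] hold with $L=\beta=1$ and $\varepsilon=4e^{-T}$. The vector $w=(-1,1,0)$ has $\|w\|=1$ and $\|Pw\|=2$, so $\overline D^\infty$ is not Lipschitz with constant $L$. This correction has no effect on the safety guarantee.
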